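# Resolve Rules for ω-Regular Trace Conditions Obtained from Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two traces meet in one formula, the proof system BT of Dekker, Kloibhofer, Marti and Venema compares their binary-string annotations and drops one of them for good. We ask which trace conditions admit such a rule, and how many traces per formula must be kept otherwise. We work with abstract derivations and with ω-regular conditions that ignore finite prefixes and passive steps and reject eventually passive traces. One trace per formula suffices exactly when the complement of the condition is a positional objective. More generally, if every regular proof can be pruned to $k$ traces per formula by any means, then one finite rule does this for all proofs, looking only at automaton states and the relative order of binary strings. The least such $k$ is computable. It is at most the memory of the complement and can be arbitrarily smaller. If the condition is given by a deterministic parity automaton with $r$ states and $d$ priorities, then $n$-state automata with this acceptance condition can be determinized into Rabin automata with $r^{kn}(dkn)^{O(kn)}$ states. The exponent of $r$ is optimal in the worst case.

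**Keywords:** non-wellfounded and cyclic proofs · trace conditions · positional strategies · determinization

## 1 Introduction

*Trace conditions.* A non-wellfounded derivation is a proof if each infinite branch carries a successful trail of formulas. In the system of Niwiński & Walukiewicz for the modal $\mu$-calculus [14], success is a parity condition on the fixpoints unfolded along the trail. Trails split and merge, so a single branch may carry uncountably many of them.

*The Resolve rule.* The system BT of Dekker, Kloibhofer, Marti and Venema [7] annotates formulas with tuples of binary strings and handles merging by the rule
$$\frac{\varphi^\sigma,\Gamma}{\varphi^\sigma,\varphi^\tau,\Gamma}\qquad(\sigma>\tau).$$
Of two trails arriving at $\varphi$, one is abandoned. The choice depends only on the two annotations and is never revised. Nevertheless, a successful trail survives on every branch that had one.

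We ask which property of the parity condition makes this possible. For an arbitrary trace condition $W$, let its *survivor number* $\rho(W)$ be the least number of trails per formula that have to be kept. We also ask whether binary strings remain the right annotations when $W$ changes.

*Our contribution.* Throughout, trace conditions ignore finite prefixes and passive steps, and an eventually passive trail is unsuccessful. Derivations are abstract, meaning that any trail relation may occur in them. Our upper bounds therefore apply to every calculus with the given condition, although a particular calculus may do better. For ω-regular $W$ we prove the following.

1. $\rho(W)=1$ if and only if the complement of $W$ is positional. In general, $\rho(W)$ is the number of actions that a memoryless player avoiding $W$ must be allowed to impose simultaneously. It is at most the memory of the complement, and it can be $2$ while that memory is arbitrarily large.
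2. Binary strings are universal. Suppose each regular proof can be pruned to $k$ trails per formula, even with knowledge of the whole proof. Then a single finite Resolve rule prunes all proofs to $k$ trails per formula. The rule and $\rho(W)$ are computable.
3. If $\rho(W)\le k$ and $W$ has a deterministic parity automaton with $r$ states and $d$ priorities, then $n$-state automata with acceptance condition $W$ have equivalent deterministic Rabin automata with $r^{kn}(dkn)^{O(kn)}$ states. For fixed $k,n,d$ the worst case is $\Theta(r^{kn})$.

The game characterisation also holds for non-regular trace conditions, provided that an associated pruning game is determined.

*Related work.* Pruning arguments are known for particular conditions. For Büchi automata they underlie the constructions of Muller & Schupp [13] and Kähler & Wilke [11], as well as profile trees [9]. The parity case is in [7]. Jutla [10] derived memoryless strategies for Rabin games from Safra's determinization of Streett automata [16], which anticipates our Lemma 1 for that condition. We know of no earlier converse, and of no characterisation of the conditions that admit pruning. The standard way to determinize an automaton with an arbitrary ω-regular condition goes through a product with $rn$ states and gives a bound exponential in $rn$.

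Casares & Ohlmann characterised the positional ω-regular objectives [4] and showed how to compute their memory [5]. Our Lemma 7 adapts their idea of extracting a homogeneous part from the product of an automaton with signatures. The arenas in Lemmas 2 and 7 are modelled on the choice games of Ohlmann [15]. Lemma 3 follows the argument of Boker et al. [1] that good-for-trees automata are good for games. The word "survivor" is borrowed from Viterbi decoding.

*Overview of paper.* Section 2 contains the definitions, and Section 3 relates pruning to games. Section 4 introduces the Resolve rules and proves the main theorem. Section 5 treats determinization. Proofs omitted from the main text are given in full in the appendix.

## 2 Preliminaries

*Trace conditions.* Let $C$ be a finite set of *colours* with a distinguished *passive* colour $e$. A *trace condition* is a set $W\subseteq C^\omega$ such that $e^\omega\notin W$ and membership in $W$ is unaffected by

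- adding or removing a finite prefix, and
- inserting finite blocks of $e$'s between the letters of a stream.

For the $\mu$-calculus, a step that unfolds a fixpoint is coloured by its priority and all other steps are passive. A *parity condition* is a trace condition given by priorities on the colours, where the least priority seen infinitely often must be even.

*Derivations.* A *sequent* is a finite non-empty set of natural numbers, called *formulas*. A *step* from $\Gamma$ to $\Gamma'$ is a relation $T\subseteq\Gamma\times C\times\Gamma'$ in which each formula of $\Gamma'$ has a predecessor. A *derivation* is a finitely branching tree with sequents at its nodes, matching steps on its edges, and the sequent $\{0\}$ at its root. It is *regular* if it has finitely many subtrees up to isomorphism.

A *trail* along the steps $T_0,T_1,\dots$ of a branch is a finite or infinite sequence $\varphi_0c_0\varphi_1c_1\cdots$ with $\varphi_0=0$ and $(\varphi_t,c_t,\varphi_{t+1})\in T_t$. An infinite trail is *good* if $c_0c_1\cdots\in W$. A *proof* is a derivation with a good trail on every infinite branch. Larger root sequents and trails that start later can be accommodated by one extra formula, which stays passive and from which those trails branch off.

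**Definition 1.** A *$k$-pruning* of a derivation is a prefix-closed set of finite trails, called *kept*, such that at least one and at most $k$ kept trails end at each formula of each node. A *survivor* is an infinite trail all of whose finite prefixes are kept. The pruning is *faithful* if every branch with a good trail has a good survivor.

*Games.* An *arena* is a set of positions with an initial position. Each position has a finite non-empty set of *actions*. An action is a finite set of *moves* $(c,v)$, where $c$ is a colour and $v$ a position. In each round Eve picks an action and Adam picks a move from it. Eve wins if Adam gets stuck or if the stream of colours is **not** in $W$.

Ordinary finitely branching games are arenas: Eve's vertices have singleton actions and Adam's vertices have one action. Conversely, an arena is an ordinary game in which Eve's edges are uncoloured and empty actions lead to an $e$-loop.

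**Definition 2.** A *$k$-selection* chooses between one and $k$ actions at each position. It *allows* the moves that belong to all the chosen actions. It is *winning* if no infinite path of allowed moves from the initial position has its colours in $W$. We call $W$ *$k$-selective* on a class of arenas if Eve has a winning $k$-selection in every arena of the class that she wins.

A $1$-selection is a positional strategy. If Eve wins with $k$ memory states, she gets a winning $k$-selection by choosing all the actions that her strategy uses at each position, since every allowed path is then consistent with the strategy.

## 3 Pruning and games

The *pruning game* $\mathcal G_k$ is played by Builder and Pruner. Initially the sequent is $\{0\}$, and the trail of length zero is the only *candidate*. A round has two parts.

1. Pruner *answers* by keeping, for each formula of the current sequent, between one and $k$ of the candidates that end there.
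2. Builder plays a step from the current sequent. The new candidates are the extensions of the kept trails along this step.

Builder wins if the resulting branch has a good trail but no good survivor. In the game $\mathcal G_{k,n}$ he may use only the formulas $0,\dots,n-1$.

**Definition 3.** A *$k$-resolver* is a winning strategy for Pruner in $\mathcal G_k$. The *survivor number* $\rho(W)$ is the least $k\geq 1$ for which a $k$-resolver exists, and $\infty$ if there is none.

Running a $k$-resolver along all branches of a derivation produces a faithful $k$-pruning.

**Lemma 1.** *If Pruner wins $\mathcal G_k$, then $W$ is $k$-selective on all arenas. If he wins $\mathcal G_{k,n}$, then $W$ is $k$-selective on arenas with at most $n$ positions.*

*Proof.* Let $\zeta$ be a winning strategy for Eve. Number the reachable positions, giving the initial one the number $0$, and use them as formulas. Call a triple $(v,e,v)$ a *wait*. We play against Pruner's strategy so that every kept trail, with its waits erased, is a play consistent with $\zeta$.

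At time $t$, let $S_t(v)$ be the set of actions that $\zeta$ prescribes after the kept trails ending at $v$. It has between one and $k$ members. For each $v$ in the current sequent, the next step contains the wait $(v,e,v)$ and all $(v,c,v')$ such that $(c,v')$ belongs to every action in $S_t(v)$. This preserves the invariant.

A survivor either eventually waits forever or is a $\zeta$-play with waits inserted. So no survivor is good. Since Pruner wins, no trail is good.

Once a position occurs in a sequent, it occurs in all later ones. For each such $v$, choose a set $S(v)$ that equals $S_t(v)$ for infinitely many $t$, and define $S$ arbitrarily elsewhere. Any path allowed by $S$ becomes a trail if, before each move from a position $v$, we wait until $S_t(v)=S(v)$. Hence its colours are not in $W$. ∎

For the converse, a strategy of Builder is turned into an arena.

**Lemma 2.** *If $W$ is $k$-selective on all arenas, then Builder has no winning strategy in $\mathcal G_k$.*

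**Theorem 1.** *Let $W$ be a trace condition for which $\mathcal G_k$ is determined. Then $\rho(W)\le k$ iff $W$ is $k$-selective on all arenas.*

*Proof.* Combine Lemmas 1 and 2. ∎

For ω-regular conditions, seeing the whole proof in advance does not help Pruner.

**Lemma 3.** *Let $W$ be ω-regular. If every regular proof has a faithful $k$-pruning, then Pruner wins $\mathcal G_{k,n}$ for every $n$.*

## 4 Resolve rules with binary strings

### 4.1 Annotations and tables

Let $W$ be an ω-regular trace condition. Fix a deterministic parity automaton $\mathbb D=(Q,\delta,q_I,\Omega)$ for $W$, with priorities $\Omega(q,c)\in\{0,\dots,d-1\}$ on its transitions and $d$ even. A run accepts if the least priority seen infinitely often is even. Put $J=\{0,2,\dots,d-2\}$.

Replacing every $e$-transition by a loop of priority $d-1$ does not change the language, so we assume this has been done. We also remove unreachable states. By prefix independence, $\mathbb D$ then recognises $W$ from every state.

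A *mark* over a linear order $L$ is a pair $(q,\lambda)\in Q\times L^J$. A mark $(q',\mu)$ is a *$c$-successor* of $(q,\lambda)$ if $q'=\delta(q,c)$ and, for $p=\Omega(q,c)$,
$$\lambda_j\le\mu_j\ \text{ for all } j\in J \text{ with } j\le p,\qquad \lambda_p<\mu_p\ \text{ if } p \text{ is even}.$$
Every mark is its own $e$-successor.

Call $L$ *Noetherian* if it has no infinite strictly increasing sequence. Over such an order, an infinite sequence of successive marks reads a stream outside $W$. Indeed, if the least recurring priority $p$ were even, coordinate $p$ would eventually never decrease and would increase infinitely often.

Binary strings supply marks that can be computed from the past. Let $u\in C^*$ have length $t$, let $p_1,\dots,p_t$ be the priorities in the run of $\mathbb D$ on $u$, and put $p_0=-1$. For $j\in J$ define $s_j(u)\in2^\omega$ by
$$\text{bit } i \text{ of } s_j(u) \text{ is } 1\iff i\le t,\quad p_i\le j,\quad\text{and } p_{i'}\ge j \text{ whenever } i<i'\le t.$$
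Thus $s_j(u)$ records the last priority below $j$ and all later occurrences of $j$. A further letter of priority $p$ leaves $s_j$ unchanged if $p>j$, sets bit $t+1$ if $p=j$, and resets $s_j$ to $0^{t+1}10^\omega$ if $p<j$. These are uncompressed versions of the strings in [7], with one extra $1$ recording the time of the reset.

Order strings, and tuples of strings, lexicographically. Let $\sigma(u)=(s_j(u))_{j\in J}$, and obtain $\sigma(u){\upharpoonright}j$ by replacing the components after $j$ by $0^\omega$. The *annotation* of $u$ is the mark
$$\big(\delta(q_I,u),\ (\sigma(u){\upharpoonright}j)_{j\in J}\big).$$
The annotation of $uc$ is a $c$-successor of that of $u$. A finite trail is annotated by way of its word of colours.

**Definition 4.** The *type* of a $2k$-tuple of marks consists of its $2k$ states and, for each $j\in J$, the total preorder on $\{1,\dots,2k\}$ given by coordinate $j$. A *$k$-table* $f$ assigns a $k$-element subset of $\{1,\dots,2k\}$ to each type. We say that $f$ *selects* the corresponding entries of a tuple.

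There are finitely many $k$-tables, and each defines a Resolve rule. A *bundle* is a $k$-tuple of trails ending in the same formula, with repetitions permitted. For two such bundles, let $B\oplus B'$ consist of the entries of the concatenation $BB'$ whose annotations $f$ selects. The rule is
$$\frac{\varphi^{B\oplus B'},\Gamma}{\varphi^B,\varphi^{B'},\Gamma}.$$

It gives Pruner a strategy $R_f$ that maintains one bundle per formula, starting with $k$ copies of the trail of length zero. Given a step $T$ and a new formula $\psi$, list the triples $(\varphi,c,\psi)\in T$ in a fixed order. Extending the bundles of their sources yields bundles $B_1,\dots,B_m$. The bundle of $\psi$ is $(\cdots(B_1\oplus B_2)\oplus\cdots)\oplus B_m$.

**Definition 5.** For $2k$-tuples of marks, write $X\Rightarrow_cY$ if every entry of $X$ selected by $f$ has a $c$-successor among the entries of $Y$. A *counterexample* to $f$ over $L$ is a sequence $X_0\Rightarrow_{c_0}X_1\Rightarrow_{c_1}\cdots$ of tuples over $L$ with $c_0c_1\cdots\in W$. The table is *sound* if it has no counterexample over a Noetherian order.

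### 4.2 Soundness and completeness

**Lemma 4.** *Let $U\subseteq C^*$ be prefix-closed and have no infinite branch in $W$. Then $\{\sigma(u){\upharpoonright}j\mid u\in U,\ j\in J\}$ is Noetherian.*

*Proof.* Finite lexicographic products and finite unions preserve the property, so it suffices to treat $\{s_j(u)\mid u\in U\}$ for one $j$. Suppose $s_j(u_0)<s_j(u_1)<\cdots$. This sequence converges bitwise to some $z$, and every term is strictly below $z$. If $z$ had finitely many $1$'s, late terms would agree with $z$ up to its last $1$ and hence be at least $z$. So $z$ has infinitely many $1$'s.

The $u_n$ are distinct and $C$ is finite, so a subsequence converges to an infinite branch $w$ of $U$. If bit $i\geq 1$ of $z$ is $1$, then the run on $w$ has priority at most $j$ at time $i$ and at least $j$ at all later times. This holds for infinitely many $i$. The least recurring priority is therefore $j$, and $w\in W$, a contradiction. ∎

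**Lemma 5.** *If $f$ is a sound $k$-table, then $R_f$ is a $k$-resolver.*

*Proof.* Consider a play of $R_f$ without a good survivor. Let $U$ be the set of colour words of all candidates in the play. It is prefix-closed, and by König's Lemma each of its infinite branches is the colour stream of a survivor. By Lemma 4, all annotations in the play are marks over one Noetherian order.

Let $\varphi_0c_0\varphi_1\cdots$ be any infinite trail, and let $K_t$ be the bundle of $\varphi_t$ at time $t$. Suppose $K_{t+1}$ is computed from $B_1,\dots,B_m$, where $B_i$ comes from the triple $(\varphi_t,c_t,\varphi_{t+1})$. Put $A_1=B_1$ and $A_l=A_{l-1}\oplus B_l$. Identifying trails with their annotations, we have
$$K_tK_t\Rightarrow_{c_t}B_iB_i\Rightarrow_eA_{i-1}B_i\Rightarrow_eA_iB_{i+1}\Rightarrow_e\cdots\Rightarrow_eA_{m-1}B_m\Rightarrow_eK_{t+1}K_{t+1},$$
where the tuples $A_{l-1}B_l$ range over $\max(i,2)\le l\le m$. Concatenate these sequences for all $t$. The result reads $c_0c_1\cdots$ with finite blocks of $e$'s inserted. Since $f$ is sound, the trail is not good. ∎

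**Lemma 6.** *Soundness of a table is decidable, and every unsound table has a counterexample over a finite order.*

**Lemma 7.** *If $W$ is $k$-selective on finite arenas, then there is a sound $k$-table.*

*Proof.* As there are finitely many $k$-tables, Lemma 6 provides an $M$ such that every unsound one has a counterexample over $\{1,\dots,M\}$.

Consider the arena whose positions are the $2k$-tuples of marks over $\{1,\dots,N\}$, together with an initial position from which Adam may go to any tuple with colour $e$. At a tuple $X$, Eve has the actions
$$a_i=\{(c,Y)\mid\text{the } i\text{-th entry of } X \text{ has a } c\text{-successor in } Y\}\qquad(1\le i\le2k).$$
She wins by following a sequence of successive marks, always playing the index of the current one. So she has a winning $k$-selection. Choosing more actions allows fewer moves, so we may describe the selection by index sets $F(X)$ of size exactly $k$.

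A tuple $X$ consists of $2k$ states and $2k|J|$ numbers. By Ramsey's theorem, for large $N$ there is a set $H\subseteq\{1,\dots,N\}$ of size $M|J|$ with the following property: if all numbers in $X$ lie in $H$, then $F(X)$ depends only on the states in $X$ and on the relative order of its numbers, including equalities.

Split $H$ into consecutive blocks $H_j$ of size $M$, for $j\in J$. Restrict attention to marks whose coordinate $j$ lies in $H_j$ for every $j$. For tuples of these marks, the type determines the relative order of all the numbers. Hence $F$ agrees on them with some table $f$.

Identify each $H_j$ with $\{1,\dots,M\}$. A counterexample to $f$ over $\{1,\dots,M\}$ would then give a path allowed by $F$ with colours in $W$. There is no such path, so $f$ is sound. ∎

**Theorem 2 (Soundness and Completeness).** *For an ω-regular trace condition $W$ and $k\ge1$, the following are equivalent.*

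1. *Every regular proof has a faithful $k$-pruning.*
2. *$W$ is $k$-selective on finite arenas.*
3. *There is a sound $k$-table.*
4. *$\rho(W)\le k$.*
5. *$W$ is $k$-selective on all arenas.*

*Moreover, $\rho(W)$ and a sound $\rho(W)$-table can be computed from $\mathbb D$.*

*Proof.* Lemmas 3 and 1 give $1\Rightarrow2$, Lemma 7 gives $2\Rightarrow3$, and Lemma 5 gives $3\Rightarrow4$. We observed $4\Rightarrow1$ after Definition 3. Lemma 1 gives $4\Rightarrow5$, and $5\Rightarrow2$ is trivial.

Parity games are positionally determined [8], so Eve never needs more than $|Q|$ memory states. Hence item 2 holds for $k=|Q|$. By Lemma 6 we can test all $k$-tables with $k\le|Q|$. ∎

**Corollary 1.** *For an ω-regular trace condition $W$, the number $\rho(W)$ is at most the memory of the objective $C^\omega\setminus W$. It equals $1$ iff that objective is positional, which is decidable in polynomial time from $\mathbb D$.*

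*Proof.* Apply Theorem 2 and the observation after Definition 2. An ω-regular objective is positional on all games iff it is positional on finite games, and this is decidable in polynomial time from a deterministic parity automaton [4, Theorems 3.2 and 3.3]. ∎

### 4.3 Examples

*Example 1.* For a parity condition, $\mathbb D$ has one state. Take $k=1$ and select a mark with lexicographically greatest $\lambda$. This is the Resolve rule of BT. The table is sound: in a counterexample with least recurring priority $p$, the prefix $(\lambda_0,\dots,\lambda_p)$ of the selected mark would eventually never decrease and would increase infinitely often.

*Example 2.* Let $\alpha,\beta:C\setminus\{e\}\to\mathbb N$. The *threshold condition* for $\alpha,\beta$ asks that, after erasing $e$, infinitely many adjacent colours $cc'$ satisfy $\alpha(c)>\beta(c')$. Its automaton has $\delta(q,c)=\alpha(c)$ for $c\ne e$, with priority $0$ if $q>\beta(c)$ and $1$ otherwise.

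Take $k=1$ and select a mark for which $(\lambda_0,q)$ is lexicographically greatest. In a sequence as in Definition 5 over a Noetherian order, the selected $\lambda_0$ is eventually constant. From then on the selected states $q_t$ satisfy $\Omega(q_t,c_t)=1$ and $q_{t+1}\ge\delta(q_t,c_t)$. Hence $\alpha(c)\le\beta(c')$ for all sufficiently late adjacent colours $cc'$. So the table is sound and $\rho=1$.

**Proposition 1.** *The following hold for all trace conditions.*

1. $\rho(W_1\cup W_2)\le\rho(W_1)+\rho(W_2)$.
2. *Let $u_1,\dots,u_h\in C^+$ satisfy $u_i^\omega\in W$. If no product $u_{i_0}u_{i_1}\cdots$ with $i_t\ne i_{t+1}$ for all $t$ lies in $W$, then $\rho(W)\ge h$.*

*Proof.* For item 1, run both resolvers independently and keep whatever either keeps.

For item 2, take a position with $h$ otherwise disjoint loops reading $eu_1,\dots,eu_h$. Action $i$ lets Adam enter any loop except the $i$-th. Eve wins by always forbidding the loop just used. A selection of fewer than $h$ actions allows some loop forever, and so loses. Now apply Lemma 1. ∎

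*Example 3.* The condition "exactly one of $a_1,\dots,a_h$ occurs infinitely often" is a union of $h$ parity conditions. By Example 1 and Proposition 1 with $u_i=a_i$, its survivor number is exactly $h$.

*Example 4.* Let the non-passive colours be the dominoes $(a,b)\in\{1,\dots,m\}^2$, where $m\ge2$. Let $W$ ask for infinitely many mismatches between adjacent dominoes. This is a union of two threshold conditions, so $\rho(W)\le2$. The words $(1,2)$ and $(2,1)$ show that $\rho(W)=2$.

The complement needs at least $m$ memory states. To see this, let Eve choose the left half of each domino and Adam the right half, in an arena with one position. She wins by copying. With fewer than $m$ memory states there is a value she never plays, and Adam wins by always playing that value.

## 5 Determinization of automata with survivors

A *$W$-automaton* is a finite nondeterministic automaton with one initial state and colours on its transitions. It accepts a stream if some run on it has its colours in $W$. Our Rabin automata have their acceptance condition on transitions.

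The runs of a $W$-automaton on a stream are the trails of a branch. It is therefore enough to execute $R_f$ and watch the survivors, and both can be done with finitely many states.

**Theorem 3.** *Let $W$ be a trace condition with $\rho(W)\le k$, recognised by a deterministic parity automaton with $r$ states and priorities below $d$, where $d\geq2$ is even. Every $W$-automaton with $n$ states has an equivalent deterministic Rabin automaton with $r^{kn}(dkn)^{O(kn)}$ states and $O(dkn)$ pairs.*

*Remark 1.* After a fresh passive colour is added, the complement of a Streett condition is still a Rabin condition, and hence positional [12]. So Theorem 3 applies with $k=1$. For $h\geq2$ Streett pairs, index appearance records give $r=h^{O(h)}$ and $d=O(h)$, and we obtain $2^{O(n\log n+nh\log h)}$ states. For $h$ generalised Büchi sets we obtain $(nh)^{O(n)}$ states. Both bounds are known from dedicated constructions, see [3].

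**Theorem 4.** *For all $k,n,m\ge1$ there is a trace condition $W$ with $\rho(W)\le k$, $r=km+1$ and $d=2$, and an $n$-state $W$-automaton for which every equivalent deterministic Rabin automaton has at least $m^{kn}$ states. The input alphabet depends on $k,n,m$.*

*Proof.* Use colours $?(i,a)$ and $!(i,a)$ for $1\le i\le k$ and $1\le a\le m$. Let $W$ ask for infinitely many factors $?(i,a)\,!(i,b)$ with $a>b$, after erasing $e$. This is a union of $k$ threshold conditions, one for each $i$, so $\rho(W)\le k$. The automaton $\mathbb D$ need only remember the last non-passive colour, and only if it has the form $?(i,a)$.

The $W$-automaton has states $1,\dots,n$ and letters $x$ and $\bar x$ for $x\in\{1,\dots,m\}^{n\times k}$. For all $s,s',i$, it has

- a transition $s'\to s$ on $x$ with colour $?(i,x_{s,i})$, and
- a transition $s\to s'$ on $\bar x$ with colour $!(i,x_{s,i})$.

It accepts $x_0\bar y_0x_1\bar y_1\cdots$ iff $x_t\not\le y_t$, in the componentwise order, for infinitely many $t$.

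An equivalent deterministic Rabin automaton rejects $(x\bar x)^\omega$. So it has a state $q_x$, reached by a word in $(x\bar x)^*x$, with a rejecting loop on a positive power of $\bar xx$. Suppose $q_x=q_y$ for some $x\ne y$. Alternating the two loops gives a rejecting run, because the union of two rejecting loops satisfies no Rabin pair. But the input contains both $x\bar y$ and $y\bar x$ infinitely often, so it must be accepted. Hence the $m^{kn}$ states $q_x$ are distinct. ∎

## 6 Conclusions and Future Work

The Resolve rule of BT exists because the complement of a parity condition is positional, and for ω-regular trace conditions this property is also necessary. When several trails per formula are needed, automaton states and comparisons of binary strings still achieve the optimal number.

We leave two questions open. The first is whether the lower bound in Proposition 1 always determines $\rho(W)$ for ω-regular $W$. It does detect whether $\rho(W)=1$. This follows from Corollary 1 and the criterion of Colcombet & Idir [6]: a prefix-independent ω-regular objective $V$ is positional iff $(uv)^\omega\in V$ always implies $u^\omega\in V$ or $v^\omega\in V$.

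The second is the complexity of computing $\rho(W)$. Our procedure enumerates tables, and we have no efficient test of $\rho(W)\le k$ for $k\ge2$.

## A Appendix

### A.1 Pruning and games

A strategy $\tau$ of Builder defines a derivation $\pi_\tau$. Its nodes are the partial plays $h$ consistent with $\tau$ in which Pruner is to move, each labelled by its current sequent. For each answer $P$ at $h$ there is a child $h_P$, reached by the step $\tau(hP)$. The infinite branches of $\pi_\tau$ are exactly the plays consistent with $\tau$.

*Proof of Lemma 2.* Suppose $\tau$ is winning. Define an arena with positions $(h,\varphi)$, where $h$ is a node of $\pi_\tau$ and $\varphi$ is a formula at $h$. The initial position is the root with formula $0$. For each candidate $x$ at $h$ that ends in $\varphi$, there is an action
$$a_x=\{(c,(h_P,\psi))\mid \text{the answer } P \text{ keeps } x,\ (\varphi,c,\psi)\in\tau(hP)\}.$$

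Let Eve always play $a_x$ for the trail $x$ spelled by the play so far. By induction this trail is a candidate. An infinite play then yields a branch of $\pi_\tau$ and a survivor on it. This survivor is not good, since $\tau$ is winning. So Eve wins, and she has a winning $k$-selection.

At each $h$, choose one candidate $x$ for each selected action $a_x$ at each position $(h,\varphi)$. Together these candidates form an answer $P(h)$. For $P=P(h)$, every move $(c,(h_P,\psi))$ with $(\varphi,c,\psi)\in\tau(hP)$ is allowed at $(h,\varphi)$.

Consider the play in which Pruner always answers $P(h)$. It has a good trail, because $\tau$ is winning. That trail gives an allowed path with colours in $W$, a contradiction. ∎

*Proof of Lemma 3.* In $\mathcal G_{k,n}$, number the trails kept at each formula with numbers up to $k$. An answer can then be coded by listing, for each new formula, at most $k$ triples consisting of an old formula, a number and a colour. Both players thus have finite alphabets of moves.

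Legality of moves, existence of a good trail and existence of a good survivor are ω-regular properties of a play. By the Büchi–Landweber theorem [2], one player has a finite-memory winning strategy.

Suppose Builder has such a strategy $\tau$. Then $\pi_\tau$ is regular. It is a proof, because every play consistent with $\tau$ has a good trail. Take any $k$-pruning of $\pi_\tau$. Starting at the root, always pass to the child for the answer that keeps exactly the trails of the pruning at the current node. This answer is legal by prefix closure.

The resulting play has the same survivors as the pruning has on that branch, and none of them is good. So $\pi_\tau$ has no faithful $k$-pruning, contrary to the assumption. ∎

### A.2 Resolve rules with binary strings

*Proof of Lemma 6.* Fix a table $f$. A *pattern* is a stream of triples $(\theta_t,c_t,g_t)$, where $\theta_t$ is a type, $c_t\in C$, and $g_t:f(\theta_t)\to\{1,\dots,2k\}$. Write $q_{t,i}$ for the $i$-th state of $\theta_t$. We require $q_{t+1,g_t(i)}=\delta(q_{t,i},c_t)$ for all $i\in f(\theta_t)$.

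For each $j\in J$, a pattern defines a graph $G_j$ on $\omega\times\{1,\dots,2k\}$ with two kinds of edges.

- There is an edge $(t,i)\to(t,i')$ if $i\le i'$ in the $j$-th preorder of $\theta_t$. It is *strict* if the inequality is strict.
- There is an edge $(t,i)\to(t+1,g_t(i))$ if $i\in f(\theta_t)$ and $\Omega(q_{t,i},c_t)\ge j$. It is *strict* if this priority equals $j$.

Call the pattern *bad* if $c_0c_1\cdots\in W$ and no $G_j$ has a path with infinitely many strict edges. Such a path would have to cross infinitely many levels, and a Büchi automaton can guess it. So the bad patterns form an effectively ω-regular language.

A counterexample over a Noetherian order yields a bad pattern, with $g_t$ pointing to the required successors. Indeed, coordinate $j$ never decreases along an edge of $G_j$ and increases along strict edges.

Conversely, suppose there is a bad pattern. Then there is an ultimately periodic one, and after dropping a prefix we may assume it has period $\ell$. A path in $G_j$ with more than $2k\ell$ strict edges would contain two strict edges with sources $(t,i)$ and $(t',i)$, where $t\equiv t'\pmod\ell$. The part between these sources could be repeated forever, contradicting badness. So we may define
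$$\lambda_j(t,i)=-\max\{\text{number of strict edges on a path of } G_j \text{ from } (t,i)\}\in\{-2k\ell,\dots,0\}.$$

These values never decrease along edges and increase along strict ones. Hence the tuple $X_t$ of marks $(q_{t,i},(\lambda_j(t,i))_{j\in J})$ has type $\theta_t$, and $X_t\Rightarrow_{c_t}X_{t+1}$. This is a counterexample over a finite order.

Thus $f$ is sound iff there is no bad pattern, and both claims follow. ∎

### A.3 Determinization of automata with survivors

*Proof of Theorem 3.* Fix a sound $k$-table $f$ and put $N=kn$. An input stream defines a branch whose sequents are the sets of reachable states and whose trails are the runs. If the set of reachable states becomes empty, we enter a rejecting sink. Otherwise, by Lemma 5, the stream is accepted iff $R_f$ leaves a good survivor. The current bundles occupy at most $N$ *slots*.

*Executing $R_f$.* We store the set of reachable states and the state of $\mathbb D$ in each slot. For every two slots, we also store how their tuples $\sigma$ compare and the first component in which they differ. These *comparisons* are determined by a total preorder on the slots together with the first differing component between neighbouring classes. So they have $(dN)^{O(N)}$ possible values.

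Comparisons can be updated without knowing the strings. Let the trails $x$ and $y$ be extended with priorities $p\le p'$ respectively. Let $j$ be the first component in which they differed, with $j=\infty$ if there was none.

- If $j\le p$, their comparison is unchanged.
- If $j>p$ and $p=p'$, their tuples become equal.
- If $j>p$, $p<p'$ and $p$ is even, then $x$ becomes greater, first at component $p$.
- If $j>p$, $p<p'$ and $p$ is odd, then $y$ becomes greater, first at component $p+1$. That component is reset for $x$, while for $y$ it retains an earlier $1$.

So the stored data and the input letter determine the type of every tuple of candidates. This suffices to execute $R_f$ and to compute the new data.

*Watching the survivors.* We use a contracted tree, as in [13, 11]. In the tree of all prefixes of currently kept trails, call a node *essential* if it is the root, a leaf or a branching node. A *segment* is a path between consecutive essential nodes. There are fewer than $2N$ segments.

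We store the tree of segments and the leaf belonging to each slot. For each segment we store the least priority that $\mathbb D$ sees along it, and a distinct name from $\{1,\dots,3N\}$. A transition proceeds as follows.

1. Attach the newly kept trails as segments of length one, with unused names.
2. Delete the segments that lead to no new leaf.
3. Concatenate each maximal chain of two or more segments joined at inessential nodes. The result takes the name of the segment nearest the root. This name *emits* the least priority on the other segments of the chain.

The names of deleted or absorbed segments are *released*. A run accepts if there are a name and a $j\in J$ such that the name emits $j$ infinitely often, and only finitely often is released or emits a smaller priority. This is a Rabin condition with $3N|J|$ pairs. Altogether there are $r^N(dN)^{O(N)}$ states.

Suppose a name witnesses acceptance. From some time on it denotes a segment that has a fixed start and grows without bound, and so traces out a survivor. The emitted priorities are the minima of consecutive blocks partitioning a tail of this survivor. Its least recurring priority is therefore $j$, and it is good.

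Conversely, let $\beta$ be a good survivor. There are at most $N$ survivors. Let $b$ be the longest prefix that $\beta$ shares with another survivor, or the root if there is no other. From time $|b|+1$ on, $b$ is essential. Hence the segment leaving $b$ along $\beta$ keeps its name forever.

By König's Lemma, every side branch that leaves $\beta$ after $b$ is eventually deleted. So each later node of $\beta$ eventually becomes inessential and stays so, and the segment absorbs the whole remainder of $\beta$. The least priority that its name emits infinitely often is the least recurring priority of $\beta$, which is even. Thus the run accepts. ∎
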